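\documentclass[12pt,oneside]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EN}{\mathrm{EN}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Homogeneous Quasi-Leontief Games: Existence, Structure and Complexity of Efficient Nash Points.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} A game is homogeneous quasi-Leontief if its strategies are positive vectors and its payoffs are quasi-Leontief and homogeneous in each strategy separately; a Nash point is efficient if every player uses the smallest of his best replies. We classify these games by the matrix of their cross degrees of homogeneity. Efficient Nash points exist in all the games with a given matrix if and only if its spectral radius $\rho$ is less than $1$; for $\rho>1$ existence is NP-complete. Games with finite coefficients always have one, and for every rational matrix we determine the complexity of finding it. The problem is polynomial for $\rho<1$, equivalent either to mean payoff games or to simple stochastic games for $\rho=1$, and PPAD-complete for $\rho>1$, even with two players. For tropically multilinear payoffs, two players give mean payoff games and a contractible set of efficient Nash points, while three players give PPAD-completeness and arbitrary compact polyhedra.

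\section{Introduction}

A real function $u$ on a partially ordered set is quasi-Leontief when each set $\{x':u(x')\geqslant u(x)\}$ consists of the points above a single point $u^\circ(x)$; the points with $u^\circ(x)=x$ are called efficient. Briec, Liang and Horvath developed these notions in \cite{blh1} and used them in \cite{blh2} to study efficient Nash points, at which every strategy is an efficient best reply. We consider games on positive cones whose payoffs are quasi-Leontief and homogeneous in each strategy separately. These payoffs turn out to have the form
\begin{equation}\label{payoff}
u_i(x)=\min_{s=(s_1,\dots,s_n)}\; a_i(s)\,x_i(s_i)\prod_{j\neq i}x_j(s_j)^{\theta_{ij}},\qquad 0<a_i(s)\leqslant\infty .
\end{equation}
The game is proper if all the $a_i(s)$ are finite. We show that its behaviour is governed by the spectral radius $\rho$ of the matrix $\Theta=(\theta_{ij})$, whose diagonal is taken to be zero. For every fixed nonnegative rational $\Theta$, proper games fall under one line of the following table. A critical class is an irreducible diagonal block of $\Theta$ with spectral radius $1$.

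\begin{center}\small
\begin{tabular}{p{3.9cm}|p{4.1cm}|p{4.1cm}}
 & efficient Nash points & finding one of them\\ \hline
$\rho<1$ & exactly one & polynomial time\\ \hline
$\rho=1$, all critical classes are cycles & a contractible polyhedron & equivalent to mean payoff games\\ \hline
$\rho=1$, otherwise & a contractible polyhedron & equivalent to simple stochastic games\\ \hline
$\rho>1$ & possibly exponentially many, all isolated & PPAD-complete
\end{tabular}
\end{center}

\noindent
When all the exponents equal $1$, (\ref{payoff}) is a multilinear form over the tropical semiring $(\min,\times)$: it is Nash's expected payoff with the sum replaced by a minimum. The table thus contains a tropical counterpart of the PPAD-completeness of Nash's problem \cite{cdt,dgp}. The results of \cite{bh,blh2,radul} on games in idempotent structures are existence theorems.\footnote{The proof of Theorem 3.1.7 of \cite{blh2} uses the continuity of efficient points in the strategies of the opponents (Lemma 3.1.5 there). This hypothesis is absent from the statement, but it is needed: on $[0,1]^2$ the payoffs $x_1x_2$ and $x_1+x_2-x_1x_2$ have no efficient Nash point. We do not use that theorem.} Allamigeon, Gaubert and Meunier \cite{agm} solve a different tropical analogue of bimatrix games, obtained from complementarity, in polynomial time. Leontief exchange economies are PPAD-hard \cite{csvy}, but with an unbounded number of traders. The contraction argument that we use for $\rho\leqslant1$ belongs to multi-homogeneous Perron-Frobenius theory \cite{gth}. The main contributions here are the two equivalences at $\rho=1$ and hardness for every matrix with $\rho>1$.

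\medskip\noindent
Section \ref{secgames} establishes (\ref{payoff}), reduces efficient Nash points to a piecewise linear equation, and treats existence and the case $\rho<1$. It also shows that the last column of the table applies to ordinary approximate Nash equilibria on budget sets. Section \ref{secone} deals with $\rho=1$, Theorem \ref{critical}. Section \ref{secbig} deals with $\rho>1$, Theorem \ref{ppad}, and with multilinear games, Theorem \ref{multi}. The difficulty there is best seen with two players. Up to a normalizing scalar, the composite of their best replies is isotone, and in logarithmic coordinates it can neither add two variables nor change the sign of one. We show that the normalizing scalar can be made to act as one negation, and that one negation is enough.

\section{Homogeneous quasi-Leontief games}\label{secgames}

Throughout, $\Theta$ is a fixed nonnegative rational $n\times n$ matrix with zero diagonal, $\rho$ is its spectral radius, and $h\geqslant1$ is an integer bounding its row sums. Player $j$ is a {\bf successor} of $i$ if $\theta_{ij}>0$. The strongly connected components of the resulting graph are the {\bf classes}. A class $C$ is {\bf critical} if the principal submatrix $\Theta_C$ has spectral radius $1$, and it is a {\bf cycle} if each of its players has exactly one successor in $C$. We write $\|\cdot\|$ for the maximum norm and $\osc(z)=\max z-\min z$. A subset of a partially ordered set is {\bf comprehensive} if it is closed downward.

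\subsection{A representation of the payoff functions}

\begin{defn}
A game of type $\Theta$ consists of finite nonempty sets $A_i$ of activities, constraint sets $S_i\subset X_i=\R_{++}^{A_i}$ which are nonempty, bounded, comprehensive and closed in $X_i$, and payoffs $u_i:\prod_jX_j\to\R_{++}$ such that:\\
$(1)$ as a function of $x_i$, $u_i$ is quasi-Leontief and homogeneous of degree $1$;\\
$(2)$ as a function of $x_j$, for a successor $j$ of $i$, it is quasi-Leontief and homogeneous of degree $\theta_{ij}$;\\
$(3)$ it does not depend on the other strategies.\\
A point $x\in\prod_iS_i$ is an efficient Nash point if each $x_i$ maximizes the partial function $u_i[x_{-i}]$ on $S_i$ and is efficient for that function.
\end{defn}

\noindent
The degree $1$ in $(1)$ is a normalization, since $u_i$ may be replaced by a positive power of itself. Let $A=\prod_jA_j$.

\begin{prop}\label{repr}
The payoffs of the games of type $\Theta$ are the functions (\ref{payoff}) with $a_i=\exp(-c_i)$, where $c_i:A\to\R\cup\{-\infty\}$ satisfies:

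\smallskip\noindent
$(*)$ if $j$ is $i$ or a successor of $i$, and $k\in A_j$, then $c_i(s)>-\infty$ for some $s$ with $s_j=k$.
\end{prop}

\pf Under $(*)$ the partial functions in $(1)$ and $(2)$ are powers of classical Leontief functions, hence quasi-Leontief.

Conversely, given $u_i$, let $a_i(s)=\sup\{u_i(x):x_j(s_j)=1\hbox{ for all }j\}$. Fix $x$ and a number $t$ larger than all its coordinates. Let $x_j^{k,t}$ have coordinate $x_j(k)$ at $k$ and $t$ elsewhere, so that $x_j=\bigwedge_kx_j^{k,t}$. Quasi-Leontief functions preserve finite infima \cite[Lemma 2.3.1]{blh1}, and therefore
$$u_i(x)=\min_{s\in A}u_i\big(x_1^{s_1,t},\dots,x_n^{s_n,t}\big).$$
By isotonicity and homogeneity, the quantity indexed by $s$ increases to the corresponding monomial of (\ref{payoff}) as $t\to\infty$. If $(*)$ failed, $u_i$ would not depend on $x_j(k)$, and its upper level sets in $X_j$ would have no smallest element.\fin

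\noindent
The game, or the family $c=(c_i)$, is {\bf proper} if all the $c_i(s)$ are finite.

\begin{expl}[Examples of types]\quad\\
$\boldsymbol{[1]}$ With two players, $\rho=\sqrt{\theta_{12}\theta_{21}}$, and a critical class is a cycle.\\
$\boldsymbol{[2]}$ If $\theta_{ij}=1$ for all $i\neq j$, the game is called multilinear, and $\rho=n-1$.\\
$\boldsymbol{[3]}$ If $\theta_{ij}=1/(n-1)$ for all $i\neq j$, each player faces the geometric mean of the inputs of the others. Then $\rho=1$, and for $n\geqslant3$ the only class is not a cycle.
\end{expl}

\subsection{Efficient Nash points}

Choose in each $A_i$ a {\bf reference activity}, denoted by $0$. For $z\in\prod_j\R^{A_j}$ and $k\in A_i$ let
$$F_i(z)(k)=\max_{s\,:\,s_i=k}\Big(c_i(s)-\sum_j\theta_{ij}z_j(s_j)\Big).$$
Denote by $E(c)$ the set of those $z$ for which there are numbers $\lambda_i$ with
\begin{equation}\label{main}
z_i(k)=\lambda_i+F_i(z)(k),\qquad z_i(0)=0\qquad(1\leqslant i\leqslant n,\ k\in A_i).
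\end{equation}
This is the fixed point set of the piecewise linear map $\Phi$ given by $\Phi_i(z)=F_i(z)-F_i(z)(0)$ on the space $Z=\{z:z_i(0)=0\hbox{ for all }i\}$.

\begin{lem}\label{equation}
The set of efficient Nash points is homeomorphic to $E(c)$, through $z_i(k)=\log\big(x_i(k)/x_i(0)\big)$.
\end{lem}

\pf We have $u_i(x)=\min_kx_i(k)/b(k)$, where $b=\exp F_i(\log x)$ depends only on $x_{-i}$. The efficient points of $u_i[x_{-i}]$ form the ray through $b$. Since $S_i$ is comprehensive, the only efficient maximizer is the last point of that ray in $S_i$. Adding constants to the $z_j$ only adds constants to the $F_i(z)$. Hence an efficient Nash point gives a solution of (\ref{main}). Conversely, a solution $z$ comes from exactly one such point, namely $x_i=t_i\exp z_i$ with $t_i=\max\{t:t\exp z_i\in S_i\}$. By comprehensiveness, $\log t_i$ is a $1$-Lipschitz function of $z_i$.\fin

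We shall describe families $c$ in the following words. A {\bf term} of the activity $k\in A_i$ is an $s$ with $s_i=k$ and $c_i(s)>-\infty$. Its {\bf constant} is $c_i(s)$, and it {\bf reads} the activities $s_j$, $j\neq i$. Unless stated otherwise, constants are $0$ and players are read at their reference activity. If the same $s$ is listed twice, the larger constant is kept. A {\bf floor} is a term that reads only reference activities; its value is its constant.

A {\bf system} is a family $c$ in which every activity has a term; $F$ and $E(c)$ are defined for all systems. In our constructions each reference activity has the floor $0$ as its only term, unless stated otherwise. This forces $\lambda_i=0$.

\medskip\noindent
We shall also {\bf solve class by class}. There is a class $C$ containing no successor of a player outside $C$. The equations of the players outside $C$ then form a system by themselves. Once a solution of it is fixed, the equations of $C$ form a system of type $\Theta_C$, obtained by maximizing over the $s_j$ with $j\notin C$. Both systems are proper if $c$ is.

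\begin{thm}\label{exist}
$(1)$ If $c$ is proper then $E(c)$ is a nonempty compact polyhedron.\\
$(2)$ If $\rho<1$, every game of type $\Theta$ has exactly one efficient Nash point. If $\rho\geqslant1$, some game of type $\Theta$ has none.\\
$(3)$ If $\rho\leqslant1$ and $c$ is proper then $E(c)$ is contractible.
\end{thm}

\pf $(1)$ Since $\theta_{ii}=0$, we have $\osc F_i(z)\leqslant2\|c\|$. So $\Phi$ has bounded range, and Brouwer's Theorem applies.

\medskip\noindent
$(2)$ From the definition of $F$,
$$\osc\big(F_i(z)-F_i(z')\big)\leqslant\sum_j\theta_{ij}\,\osc(z_j-z'_j).$$
If $\omega$ is a positive vector with $\Theta\omega\leqslant q\omega$, it follows that $\Phi$ is $q$-Lipschitz for the norm $\max_i\osc(z_i)/\omega_i$ on $Z$. For $\rho<1$ the vector $\omega=(I-\Theta)^{-1}\mathbf 1$ allows $q<1$, so $\Phi$ has exactly one fixed point.

For $\rho\geqslant1$ let $A_i=\{0,1,2\}$. Activity $2$ has one term, which reads $1$ at all other players. Activity $1$ has the floor $0$ and a term with constant $1$, which reads $2$ at all other players. Then $(*)$ holds. In a solution, the vector $\zeta=(z_i(1))_i$ would satisfy $\zeta\geqslant0$ and $\zeta\geqslant\mathbf 1+\Theta^2\zeta$. Multiplying by a nonnegative left eigenvector of $\Theta$ for $\rho$ gives a contradiction.

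\medskip\noindent
$(3)$ Suppose first that there is only one class. Taking for $\omega$ the Perron vector, we see that $\Phi$ is nonexpansive. For a nonexpansive map with relatively compact range, the iterates of $(\mathrm{Id}+\Phi)/2$ converge pointwise to fixed points \cite{ish}. Their limit is a nonexpansive retraction of $Z$ onto $E(c)$.

In general, solving class by class maps $E(c)$ onto the solution set of a system with one class fewer, and the fibres are contractible polyhedra. A continuous surjection between compact polyhedra with such fibres induces isomorphisms of homotopy groups \cite{smale57}. The result follows by induction and Whitehead's Theorem.\fin

\subsection{Computation of efficient Nash points}

Let $\boldsymbol{\EN(\Theta)}$ be the following problem: given a proper rational $c$, written in binary, find a rational point of $E(c)$. The next lemma is a standard rounding argument, see \cite{ey}.

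\begin{lem}\label{round}
There is a polynomial $\pi$ with the following property. If $c$ has length $\ell$, then from any rational $z\in Z$ with $\|\Phi(z)-z\|\leqslant2^{-\pi(\ell)}$ one can compute in polynomial time a point of $E(c)$ of length polynomial in $\ell$.
\end{lem}

\pf For each activity choose a term that is maximal at $z$. On the convex polyhedron where these terms are maximal, $\Phi$ is affine. Minimizing $\|\Phi(z')-z'\|$ on it is a linear program of length polynomial in $\ell$. For a suitable $\pi$, its optimal value is either $0$ or larger than $2^{-\pi(\ell)}$. It is therefore $0$.\fin

\begin{prop}\label{easy}
$\EN(\Theta)$ belongs to PPAD. If $\rho<1$ it is solvable in polynomial time.
\end{prop}

\pf Finding a fixed point of a self-map of a box, given by a circuit of sums, maxima and multiplications by rational constants, is in PPAD \cite{ey}. The map $\Phi$ is of this kind. If $\rho<1$, it is a contraction whose rate depends only on $\Theta$, so Lemma \ref{round} applies after polynomially many iterations.\fin

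The next proposition shows that the difficulty of $\EN(\Theta)$ does not come from the logarithmic encoding. The {\bf budget game} has the constraint sets $S_i=\{x_i:\sum_kx_i(k)\leqslant1\}$. An {\bf $\varepsilon$-Nash point} is an $x\in\prod_iS_i$ with $u_i(x)\geqslant(1-\varepsilon)\max_{S_i}u_i[x_{-i}]$ for all $i$; efficiency is not required.

\begin{prop}\label{budget}
$\EN(\Theta)$ and the following problem reduce to each other in polynomial time: given positive rational $a_i(s)$ and $\varepsilon<1$ in binary, find an $\varepsilon$-Nash point of the budget game.
\end{prop}

\pf Given $a$, choose a rational $c$ with $\|c+\log a\|\leqslant\varepsilon/8$ and find $z\in E(c)$. Round the corresponding efficient Nash point down, with relative error at most $\varepsilon/2$. Each player gets at least the fraction $e^{-\varepsilon/4}(1-\varepsilon/2)\geqslant1-\varepsilon$ of his optimum.

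Given $c$, we may assume $\|c\|\leqslant1$, since $E(tc)=tE(c)$ for $t>0$. Choose a rational $a$ with $\|c+\log a\|\leqslant\varepsilon\leqslant1/2$, and let $x$ be an $\varepsilon$-Nash point. The efficient best reply $b_i$ has sum $1$ and coordinates at least $e^{-4}/|A_i|$. We have $x_i\geqslant(1-\varepsilon)b_i$, and so the budget gives $x_i(k)\leqslant b_i(k)+\varepsilon$. Hence $\|\log x_i-\log b_i\|\leqslant e^4|A_i|\varepsilon$. A rational approximation $z$ of the normalized logarithm of $x$ then satisfies $\|\Phi(z)-z\|=O(|A|\varepsilon)$. Choose $\varepsilon$ so that Lemma \ref{round} applies.\fin

\section{Games of spectral radius one}\label{secone}

A {\bf mean payoff game} is played on a finite directed graph without sinks and with integer weights. Each vertex belongs to Max or to Min, its owner chooses the next arc, and Max receives the long run average weight. Both players have optimal positional strategies \cite{em}. The problem is to decide whether the value at a given vertex is nonnegative. In a {\bf simple stochastic game} there are also vertices at which a fair coin is tossed, and the problem is to compute the optimal probability of reaching a target.

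Reductions in this section are polynomial time Turing reductions. We use three known facts.

\medskip\noindent
{\bf (F1)} Solvability in real numbers of a finite system of inequalities of the form $x_u\leqslant\max_r(x_{w_r}+b_r)$, with rational $b_r$, reduces to mean payoff games \cite{agg}.

\smallskip\noindent
{\bf (F2)} Computing the values of a turn-based discounted stochastic game, with all data and the discount factor in binary, reduces to simple stochastic games \cite{am}.

\smallskip\noindent
{\bf (F3)} Simple stochastic games reduce to stopping ones. The values of a stopping game lie in $[0,1]$. They form the unique solution of a system in which each unknown is set equal to $0$, to $1$, or to the maximum, the minimum or the average of two unknowns \cite{condon}.

\medskip\noindent
If $C$ is a critical class, there is a positive rational $\omega$ with $\Theta_C\omega=\omega$. Dividing $z_i$ and $c_i$ by $\omega_i$ replaces $\Theta_C$ by the irreducible stochastic matrix $P$ with entries $p_{ij}=\theta_{ij}\omega_j/\omega_i$. We use these coordinates for the players of $C$. The class is a cycle exactly when $P$ is a permutation matrix.

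\subsection{From efficient Nash points to games on graphs}

\begin{lem}\label{upssg}
If $P$ is stochastic, $\EN(P)$ reduces to simple stochastic games.
\end{lem}

\pf For $0<\alpha<1$ the map $\alpha F$ is a contraction for the maximum norm; let $z$ be its fixed point. The pair $(z^+,z^-)=(z,-z)$ solves
\begin{align*}
z_i^+(k)&=\alpha\max_{s\,:\,s_i=k}\Big(c_i(s)+\sum_jp_{ij}z_j^-(s_j)\Big),\\
z_i^-(k)&=\alpha\min_{s\,:\,s_i=k}\Big(-c_i(s)+\sum_jp_{ij}z_j^+(s_j)\Big).
\end{align*}
These are the optimality equations of a turn-based discounted stochastic game, so $z$ can be computed by (F2). Now
$$\osc\big(F_i(z)-z_i\big)=(1-\alpha)\,\osc F_i(z)\leqslant2(1-\alpha)\|c\|.$$
Take $1-\alpha$ exponentially small and apply Lemma \ref{round} to $(z_i-z_i(0))_i$.\fin

\begin{lem}\label{upmpg}
If $P$ is the matrix of a cyclic permutation, $\EN(P)$ reduces to mean payoff games.
\end{lem}

\pf Scale $c$ to be integral, and number the players modulo $r$ so that $F_i(z_{i+1})(k)=\max_l\big(c_i(k,l)-z_{i+1}(l)\big)$. Let $T=F_1\circ\cdots\circ F_r$. We need an $x\in\R^{A_1}$ for which $T(x)-x$ is constant; the other $z_i$ are then found by applying $F_r,\dots,F_2$. Such an $x$ exists by Theorem \ref{exist}, and $\osc(x)\leqslant2\|c\|$.

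Let $H=T$ if $r$ is even and $H=T^2$ if $r$ is odd. Then $H$ is a composite of max-plus and min-plus linear maps. It is isotone and commutes with the addition of constants. With auxiliary unknowns for the intermediate vectors, the condition $\mu'+x\leqslant H(x)$ has the form required in (F1). So do upper and lower bounds on the coordinates of $x$, using one more unknown that stands for $0$.

\medskip\noindent
{\it The eigenvalue.} Suppose that $r$ is even and $H(x)=x+\mu$. Each $x(k)+\mu$ equals some $x(k')$ plus an integer, so $\mu$ is rational with denominator at most $|A_1|$. Iterating $H$ shows that $\mu'+x'\leqslant H(x')$ is solvable if and only if $\mu'\leqslant\mu$. We find $\mu$ by binary search and replace $H$ by $H-\mu$. If $r$ is odd and $T(x)=x+\mu$, then $x+\mu/2$ is fixed by $T$. In both cases $H$ now has a fixed point of oscillation at most $2\|c\|$.

\medskip\noindent
{\it Fixed points of $H$.} For a rational vector $b$, the set $\{x:x\leqslant H(x),\ x\leqslant b\}$ is closed and stable under maxima, and it contains a translate of that fixed point. It therefore has a largest element $b^-$, and $b^-\geqslant\min b-2\|c\|$. After clearing denominators, the set is stable under rounding up, so $b^-$ is integral. We can thus compute $b^-$ by (F1) and a binary search on each coordinate.

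If $H(b)\leqslant b$, then $H(b^-)$ belongs to the same set. In that case $b^-$ is a fixed point of $H$, and it is the largest one below $b$. Applying the first construction to $x\mapsto-H(-x)$ provides some $b$ with $H(b)\leqslant b$. We can therefore compute a fixed point of $H$, and this settles the case of even $r$.

\medskip\noindent
{\it Odd $r$.} Here $T$ reverses the order, satisfies $T(x+t)=T(x)-t$ for constant $t$, and permutes the fixed points of $H$. After a translation we have an $x$ and a number $d$ with
\begin{equation}\label{gap}
H(x)=x,\qquad x\leqslant T(x)\leqslant x+d.
\end{equation}
Let $b=T(x)\wedge(x+d/2)$. Then $H(b)\leqslant b$. Put $x'=T(b^-)$, so that $T(x')=b^-$. The fixed points $x$ and $T(x)-d/2$ lie below $b$, hence below $b^-$. Applying $T$ gives $x'\leqslant b$, and so $x'\leqslant b^-$. From $b^-\leqslant T(x)$ we get $x'\geqslant x$, and so $b^-\leqslant x'+d/2$. Thus (\ref{gap}) holds for $x'$ and $d/2$.

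Each such step at most doubles the common denominator. After polynomially many steps, Lemma \ref{round} applies.\fin

\subsection{From games on graphs to efficient Nash points}

A {\bf min-max system} has finitely many unknowns $f_w$ and one equation for each of them, of the form $f_w=\max_r(b_r+f_{w_r})$ or $f_w=\min_r(b_r+f_{w_r})$. The $b_r$ are rational, and the symbol $f_0$ may be used for $0$. In a system {\bf with averages}, equations $f_w=(f_{w'}+f_{w''})/2$ are allowed as well.

\begin{lem}\label{wires}
Let $\rho=1$. Suppose that a min-max system is solvable, and that a bound $B$ on the norm of its solutions is given. Then one can construct in polynomial time a proper $c$ of type $\Theta$ and a linear bijection from $E(c)$ onto the set of solutions. If some critical class is not a cycle, the same holds for systems with averages.
\end{lem}

\pf Fix a critical class $C$, not a cycle if possible. The players outside $C$ get only their reference activity. On $C\times\{+1,-1\}$ draw an arc from $(i,\sigma)$ to $(j,-\sigma)$ whenever $p_{ij}>0$. Every arc lies on a closed walk, as one sees by going twice around a closed walk of $C$. Hence the set $Q$ of states reachable from a fixed state is strongly connected. It contains states of both signs, and a state of every player of $C$.

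For each unknown $f_w$ and each $(i,\sigma)\in Q$, give player $i$ an activity $\langle w,\sigma\rangle$, and write $f_w(i,\sigma)=\sigma z_i\langle w,\sigma\rangle$. One state will be the source of $w$. At every other state, $\langle w,\sigma\rangle$ has a single term, which reads $\langle w,-\sigma\rangle$ at the successors of $i$ in $C$. Its equation is
$$f_w(i,\sigma)=\sum_jp_{ij}f_w(j,-\sigma).$$
The source can be reached from every state. By the maximum principle, these equations say exactly that $f_w(\cdot)$ is constant on $Q$. We identify this constant with the unknown $f_w$.

At the source $(i,\sigma)$, take for each $r$ a term with constant $\sigma b_r$ which reads $\langle w_r,-\sigma\rangle$ at the successors in $C$, or the reference activities if $w_r=0$. This gives $f_w=\max_r(b_r+f_{w_r})$ if $\sigma=1$, and the minimum if $\sigma=-1$.

If $C$ is not a cycle, some $q=p_{ij}$ lies strictly between $0$ and $1$. A source at player $i$ which reads $w'$ at $j$ and $w''$ at the other successors gives $f_w=qf_{w'}+(1-q)f_{w''}$. A fair coin is obtained as in von Neumann's procedure: the equations
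$$f=qg+(1-q)g',\qquad g=qf+(1-q)f_{w'},\qquad g'=qf_{w''}+(1-q)f$$
force $f=(f_{w'}+f_{w''})/2$ and determine $g$ and $g'$.

We now have a system $c$ with the required solution set, and $\|z\|\leqslant B$ on $E(c)$. Let $c'$ be obtained by replacing $-\infty$ with $-2B-1$. At the points of $E(c)$, the new terms of the players of $C$ are less than $-B$, so they are not maximal. Therefore $E(c)$ is an open and closed subset of $E(c')$. It is not empty, and $E(c')$ is connected by Theorem \ref{exist}. Hence $E(c')=E(c)$.\fin

\noindent
The system $f=\min(1,g)$, $g=\max(0,f)$ shows that, whenever $\rho=1$, $E(c)$ can be a segment.

\begin{thm}\label{critical}
Let $\rho=1$. If all the critical classes are cycles, then $\EN(\Theta)$ is polynomial time equivalent to mean payoff games. Otherwise it is polynomial time equivalent to simple stochastic games.
\end{thm}

\pf For the upper bounds, solve class by class, using Proposition \ref{easy} and Lemma \ref{upmpg} or Lemma \ref{upssg}. There are at most $n$ classes, so all lengths remain polynomial. If some critical class is not a cycle, the lower bound follows from (F3) and Lemma \ref{wires}.

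It remains to encode a mean payoff game with $N$ vertices. Its values have denominators at most $N$. After adding $1/(2N)$ to all the weights, no value is zero and we have to find their signs. Let $W$ bound the absolute values of the new weights $b_{uw}$, and let $B=NW+1$. Consider the equations
$$f_u=\max\Big(-B,\ \min\big(B,\ \mathop{\rm opt}_{u\to w}(b_{uw}+f_w)\big)\Big),$$
where opt is a maximum or a minimum according to the owner of $u$. They have a solution by Brouwer's Theorem. With auxiliary unknowns they form a min-max system whose solutions have norm at most $B+W$, so Lemma \ref{wires} applies.

Let $f$ be a solution and let $v$ have positive value. Starting at $v$, let Max follow an optimal positional strategy and let Min choose arcs that attain her minima. As long as $f_u<B$, the arc $u\to w$ that is used satisfies $f_u\geqslant b_{uw}+f_w$. No cycle can be closed in this way, since its weight would not be positive. So a vertex with $f_u=B$ is reached in fewer than $N$ steps, and $f_v\geqslant B-NW>0$. By symmetry, $f_v<0$ if the value at $v$ is negative.\fin

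\section{Games of spectral radius greater than one}\label{secbig}

Assume that $\rho>1$. The series $\sum_l{\rm tr}(\Theta^{2l})t^l$ represents a rational function with a pole at $\rho^{-2}<1$, so its coefficients are unbounded. After renumbering the players, there is an even $L_0$ with $(\Theta^{L_0})_{11}\geqslant2$. For a positive multiple $L$ of $L_0$, to be chosen later, let
$$\kappa=(\Theta^L)_{11}\geqslant2^{L/L_0},\qquad\beta=\sum_{l=0}^{L-1}(-1)^l(\Theta^l)_{11}.$$
We write $y_w=z_1(w)$ for the activities $w$ of player $1$; thus $y_0=0$.

\subsection{Amplifiers}

The sets $E(c)$ need no longer be connected, so we need another way of making a system proper.

\begin{lem}\label{complete}
Let $c$ be a rational system in which every activity has a floor. Assume that the reference activities have the floor $0$, and that those of the players $i\neq1$ have no other term. Then one can compute in polynomial time a proper $c'$ with $E(c')=E(c)$.
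\end{lem}

\pf Let $D$ bound the absolute values of the constants of $c$. On $E(c)$ we have $\lambda_i=0$ and $z_i\geqslant-D$ for $i\neq1$. Hence $-\lambda_1\leqslant D+hD$, and so
\begin{equation}\label{lower}
z\geqslant-D',\qquad\hbox{where }D'=(h+2)D.
\end{equation}
This argument uses only the floors and the equations of the reference activities.

Let $M=D+hD'$. Replace each infinite $c_i(s)$ by $-M$ if $s_i\neq0$, and by $-h(M+D)$ if $s_i=0$. Under (\ref{lower}), no new term exceeds the floor of its activity. It is therefore enough to prove (\ref{lower}) on $E(c')$.

In $c'$, all the constants of an activity $k\neq0$ are at least $-M$, and all those of a reference activity are at most $D$. Therefore $z\geqslant-(M+D)$ on $E(c')$. It follows that the new terms of the reference activities are at most $0$. So these activities satisfy their old equations, and (\ref{lower}) follows as before.\fin

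An {\bf expression} is a function
$$G(y)=\max_tm_t(y),\qquad m_t(y)=\min_r\big(\kappa\,y_{w_{tr}}+b_{tr}\big),$$
where the $w_{tr}$ are activities of player $1$ and the $b_{tr}$ are rational. Constants are obtained with $w_{tr}=0$. The expression is {\bf clipped} if one of the $m_t$ is the constant $-1$ and each of the other minima contains a constant that is at most $1$. Then $-1\leqslant G\leqslant1$.

The {\bf block} for $G$ with output $v\in A_1$ is built as follows. For each $t$, every player $i$ gets new activities $\langle t,1\rangle,\dots,\langle t,L-1\rangle$.

\smallskip\noindent
$(a)$ For each $r$, the activity $\langle t,1\rangle$ has a term with constant $-\theta_{i1}b_{tr}/\kappa$ which reads $w_{tr}$ at player $1$. For $i=1$ this means the floor $0$.\\
$(b)$ For $l>1$, the activity $\langle t,l\rangle$ has one term, which reads $\langle t,l-1\rangle$ at all other players.\\
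$(c)$ For each $t$, the output $v$ has a term which reads $\langle t,L-1\rangle$ at all other players.

\smallskip\noindent
A {\bf clipped block} is the block of a clipped expression, with the floor $-(L+1)h^L$ added to $v$ and to all the new activities.

\begin{lem}\label{block}
Suppose that $\lambda_i=0$ for $i\neq1$ and that $|\lambda_1|\leqslant1$. The equations of the new activities of a block, clipped or not, determine their values as functions of $y$ and $\lambda_1$. The equation of the output then reads
$$y_v=G(y)+\beta\lambda_1.$$
\end{lem}

\pf The new activities are determined one layer after the other. Fix $t$, and let $\mathbf e$ be the first unit vector of $\R^n$. Put $\zeta_0=(m_t/\kappa)\mathbf e$ and $\zeta_l=\lambda_1\mathbf e-\Theta\zeta_{l-1}$. Without the added floors, $(z_i\langle t,l\rangle)_i=\zeta_l$ for $1\leqslant l<L$. The sum of $\lambda_1$ and the $t$-th term of $v$ is then the first coordinate of $\zeta_L$. Since $L$ is even, this is $m_t+\beta\lambda_1$.

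Now consider a clipped block, where $m_t\leqslant1$. If $m_t\geqslant-1$, then $\|\zeta_l\|\leqslant(l+1)h^l$, and the added floors change nothing. With or without them, the $t$-th term of $v$ is obtained from $m_t$ by $L$ order reversing steps, so it is a nondecreasing function of $m_t$. The indices with $m_t<-1$ are therefore dominated by the index of the constant $-1$.\fin

\begin{thm}\label{many}
Let $\rho>1$.\\
$(1)$ For every $N$ there is a proper game of type $\Theta$ with $O(N)$ activities and exactly $3^N$ efficient Nash points.\\
$(2)$ It is NP-complete to decide whether a game of type $\Theta$, given by a $c$ with entries in $\mathbb Q\cup\{-\infty\}$, has an efficient Nash point.
\end{thm}

\pf Take $L=L_0$. The equation $y_v=\max(-1,\min(1,\kappa y_v))$ has the solutions $-1$, $0$ and $1$. Taking $N$ such clipped blocks and applying Lemma \ref{complete} proves $(1)$.

The problem in $(2)$ is in NP: guess the maximal terms and solve a linear program. For hardness, take a formula in conjunctive normal form and use the equation above for each literal $v$. For real $t$, the equation $y=\min(\kappa y,t)$ is solvable exactly when $t\geqslant0$, and $y=\max(\kappa y,t)$ exactly when $t\leqslant0$. With a new output $y$ each time, add unclipped blocks for
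$$y=\max_{v\in K}\min(\kappa y,\ \kappa y_v-1)\qquad\hbox{and}\qquad y=\max\big(\kappa y,\ \min(\kappa y_v,\kappa y_{\bar v})\big),$$
one for each clause $K$ and one for each pair $v,\bar v$ of opposite literals. They require that each clause contain a literal of value $1$, and that two opposite literals never both have value $1$. So the system is solvable if and only if the formula is satisfiable.

To secure $(*)$, give each player one more activity $\top$, with $c_i(s)=0$ whenever $s_i=\top$. The old equations are unchanged. Given a solution of them, the new equations ask for a fixed point of a bounded continuous self-map of $\R^n_+$, and such a point exists.\fin

\subsection{Circuits with a single negation}

\begin{prop}\label{circuit}
Let $V$ be a finite set with two distinguished elements $\iota$ and $\tau$, let $1/\varepsilon$ be a positive integer, and let $\Lambda\geqslant1$. For each $v\neq\tau$ in $V$, let $v',v''\in V$, and let $g_v:\R^2\to[-1,1]$ be isotone and $\Lambda$-Lipschitz. Assume that $g_v$ takes given rational values on $\Gamma^2$, where $\Gamma=\varepsilon\mathbb Z\cap[-4,1]$.

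In time polynomial in the length of these tables, one can construct a proper $c$ of type $\Theta$ with $V\subset A_1$ such that every point of $E(c)$ satisfies
\begin{gather}
|y_v-g_v(y_{v'},y_{v''})|\leqslant3\Lambda\varepsilon\qquad(v\neq\tau),\label{gates}\\
y_\iota\leqslant0\ \Rightarrow\ y_\tau=1,\qquad\qquad y_\iota\geqslant\varepsilon\ \Rightarrow\ y_\tau\leqslant-1.\label{inverter}
\end{gather}
\end{prop}

\pf Since $(\Theta^{L_0})_{11}>0$, there is a sequence of players $1=i_0,i_1,\dots,i_r=1$ with $i_l\neq1$ for $0<l<r$ and
$$\gamma=\prod_{l=1}^r\theta_{i_li_{l-1}}>0.$$
We have $r\geqslant2$. Fix such a sequence, with $r$ odd if possible. If this is not possible, then $(\Theta^l)_{11}=0$ for all odd $l$, and so $\beta\geqslant1$. Choose $L=O(1+\log(1/\varepsilon))$ such that $\kappa\varepsilon\min(1,\gamma)\geqslant2$.

\medskip\noindent
{\it The construction.} Each $v\neq\tau$ is the output of a clipped block for
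$$G_v=\max\Big(-1,\ \max_{a,b\in\Gamma}\min\big(g_v(a,b),\ \kappa(y_{v'}-a)-1,\ \kappa(y_{v''}-b)-1\big)\Big).$$
Player $1$ gets one more activity $d$, and $\tau$ is the output of a clipped block for
$$G_\tau=\max\big(-1,\ \min(1,\ 1+\kappa y_d)\big).$$
Put $q_0=\iota$. For $0<l<r$, give player $i_l$ an activity $q_l$ with the floor $-2h^r$ and a term that reads $q_{l-1}$. The rest depends on the parity of $r$.

\smallskip\noindent
If $r$ is odd, $d$ has the floor $-2h^r$ and a term that reads $q_{r-1}$.

\smallskip\noindent
If $r$ is even, $d$ is the output of a clipped block for the constant $0=\max(-1,0)$. The floor of $q_{r-1}$ is changed to $-\varepsilon/(\beta\theta_{1i_{r-1}})$. Finally, the reference activity of player $1$ gets a second term, which reads $q_{r-1}$.

\smallskip\noindent
Lemma \ref{complete} applies in both cases, so it is enough to study the solutions of this system.

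\medskip\noindent
{\it The gates.} We have $\lambda_i=0$ for $i\neq1$. If $r$ is odd, $\lambda_1=0$ as well. If $r$ is even,
\begin{equation}\label{lambda}
-\lambda_1=\max\big(0,\ -\theta_{1i_{r-1}}z_{i_{r-1}}(q_{r-1})\big),
\end{equation}
and the floor of $q_{r-1}$ gives $0\leqslant-\lambda_1\leqslant\varepsilon/\beta$. In both cases Lemma \ref{block} applies, with $-\varepsilon\leqslant\beta\lambda_1\leqslant0$. In particular $y_v\in[-2,1]$ for all $v\in V$.

In $G_v$, the minimum indexed by $(a,b)$ is below $-1$ unless $a\leqslant y_{v'}$ and $b\leqslant y_{v''}$. Hence $G_v\leqslant g_v(y_{v'},y_{v''})$. On the other hand, we can choose $a,b\in\Gamma$ with $y_{v'}-a$ and $y_{v''}-b$ in $[\varepsilon,2\varepsilon]$. Since $\kappa\varepsilon\geqslant2$, this gives
$$G_v\geqslant g_v(a,b)\geqslant g_v(y_{v'},y_{v''})-2\Lambda\varepsilon.$$
This proves (\ref{gates}).

\medskip\noindent
{\it The negation.} Since $|y_\iota|\leqslant2$, the floors $-2h^r$ play no role. If $r$ is odd, $y_d=-\gamma y_\iota$. If $r$ is even, (\ref{lambda}) gives
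$$y_d=\beta\lambda_1=-\max\big(0,\ \min(\varepsilon,\ \beta\gamma y_\iota)\big).$$
In both cases $y_\iota\leqslant0$ implies $y_d\geqslant0$ and $\lambda_1=0$, hence $y_\tau=1$. In both cases $y_\iota\geqslant\varepsilon$ implies $y_d\leqslant-\varepsilon\min(1,\gamma)$, hence $G_\tau=-1$ and $y_\tau\leqslant-1$.\fin

An instance of {\sc Pure-Circuit} consists of nodes $1,\dots,N$ and of gates, each node being the output of exactly one gate. One has to assign a value in $\{0,1,\bot\}$ to each node so that the following rules hold.

\smallskip\noindent
{\bf (NOR)} The gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.\\
{\bf (PURIFY)} The gate has one input and two outputs. At least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$ then both outputs equal it.

\smallskip\noindent
This problem is PPAD-complete \cite{dfhm}. We shall obtain all its negations from a single one, applied to the sum of all the variables. The use of a global sum to simulate nonmonotone behaviour goes back to Smale \cite{smale76} for differential equations and to Berkowitz \cite{berk} for Boolean circuits. Huffman \cite{huff} showed that one inverter suffices for combinational circuits with feedback.

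\begin{thm}\label{ppad}
If $\rho>1$ then $\EN(\Theta)$ is PPAD-complete.
\end{thm}

\pf Membership is in Proposition \ref{easy}. Take an instance of {\sc Pure-Circuit} with $N\geqslant2$ nodes. We apply Proposition \ref{circuit} with $\Lambda=2N$ and $\varepsilon=1/(600N^3)$, so that the error in (\ref{gates}) is at most $\delta=1/(100N^2)$. We use the same symbol for an element of $V$ and for its value, and we write $[t]=\max(0,\min(1,t))$. The notation $v\approx g(v',v'')$ specifies the function $g_v$ and its arguments. All the functions below are isotone and $2N$-Lipschitz.

There is a variable $x_j$ for each node $j$. Let $\xi_j=[x_j]$ and $m=\frac1N\sum_j\xi_j\in[0,1]$.

\medskip\noindent
{\it Sums.} For $0\leqslant j\leqslant N$, add up the $\xi_k/N$ with $k\neq j$ one at a time. Use the function $b\mapsto[b]/N$ for the first step and $(a,b)\mapsto[a+[b]/N]$ for the others. Each step adds at most $\delta$ to the error. We obtain variables $\Sigma_j$ with
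$$|\Sigma_0-m|\leqslant N\delta,\qquad|\Sigma_j-(m-\xi_j/N)|\leqslant N\delta\quad(j\geqslant1).$$

\noindent
{\it One negation.} Put $\iota\approx\max(-1,\min(1,\ \tau+\Sigma_0-1))$. We claim that
$$|\tau+m-1|\leqslant(N+2)\delta.$$
If $\tau+m-1>(N+2)\delta$, then $\iota\geqslant\delta\geqslant\varepsilon$. By (\ref{inverter}), $\tau\leqslant-1$, which contradicts $m\leqslant1$. If $\tau+m-1<-(N+2)\delta$, then $\iota\leqslant0$. So $\tau=1$, which contradicts $m\geqslant0$.

\medskip\noindent
{\it All negations.} For $j\geqslant1$ put $\bar x_j\approx[1+N(\tau+\Sigma_j-1)]$. The number $\tau+\Sigma_j-1$ is within $(2N+2)\delta$ of $-\xi_j/N$. Hence
$$|\bar x_j-(1-\xi_j)|\leqslant(2N^2+2N+1)\delta\leqslant1/20.$$

\noindent
{\it The gates of the instance.} For a NOR gate with inputs $j,k$ and output $l$, put $x_l\approx[4\min(\bar x_j,\bar x_k)-1]$. For a PURIFY gate with input $j$ and outputs $k,l$, put $x_k\approx[4x_j-1]$ and $x_l\approx[4x_j-2]$.

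Given a point of $E(c)$, assign to node $j$ the value $0$ if $\xi_j\leqslant1/10$, the value $1$ if $\xi_j\geqslant9/10$, and $\bot$ otherwise. A node of value $0$ has $\bar x_j\geqslant17/20$, and a node of value $1$ has $\bar x_j\leqslant3/20$. So the NOR rule holds. In a PURIFY gate, an input of value $0$ or $1$ is reproduced by both outputs. Moreover $k$ has value $1$ if $x_j\geqslant1/2$, and $l$ has value $0$ if $x_j\leqslant1/2$. The assignment therefore solves the instance.\fin

\subsection{Multilinear games}

We end with the case $\theta_{ij}=1$ for all $i\neq j$. The last assertion below is a tropical analogue of the universality of Nash equilibria \cite{datta}.

\begin{thm}\label{multi}
Consider proper multilinear games with $n$ players.\\
$(1)$ For $n=2$, finding an efficient Nash point is polynomial time equivalent to mean payoff games, and the set of efficient Nash points is contractible.\\
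$(2)$ For each $n\geqslant3$, finding an efficient Nash point is PPAD-complete, and every nonempty compact polyhedron is homeomorphic to the set of efficient Nash points of such a game.
\end{thm}

\pf Since $\rho=n-1$, Theorems \ref{exist}, \ref{critical} and \ref{ppad} give everything but the last assertion. Realize the polyhedron as a subcomplex $K$ of the standard simplex of $\R^m$, and let $p$ be a vertex of $K$. For $y\in[0,1]^m$ let
$$\varphi(y)=\Big|1-\sum_ky_k\Big|+\min_\sigma\sum_{k\notin\sigma}y_k,$$
where $\sigma$ runs over the vertex sets of the simplices of $K$. Then $\varphi\geqslant0$, and its zero set is $K$. Define a self-map $g$ of the cube by
$$g_k(y)=\max\Big(y_k-\varphi(y),\ \min\big(p_k,\ y_k+\varphi(y)\big)\Big).$$
It moves each coordinate towards $p_k$. It fixes $y$ exactly when $\varphi(y)=0$ or $y=p$, that is, when $y\in K$.

We use three players; the others get only their reference activity. All the $\lambda_i$ will be $0$. Reading an activity changes the sign of its value, and any two of the three players are joined by walks of both parities. Hence any value, and its opposite, can be copied to any of them. One term that reads two opposites gives a sum, and two terms give a maximum. So the $g_k(y)$ can be computed from activities $y_k$ of player $1$ by an acyclic family of activities.

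Close the loop with an activity $t_k=\max(-1,-g_k(y))$ of player $2$ and the equation $y_k=\max(0,-t_k)$. The floors of these two activities confine $y$ to the cube. Give the remaining activities floors so low that they play no role when $y$ is in the cube. The solution set is then the graph of a continuous function on $K$, and Lemma \ref{complete} makes the system proper.\fin

\begin{thebibliography}{99}

\bibitem{agg}{\sc Akian M., Gaubert S. and Guterman A.}, {\it Tropical polyhedra are equivalent to mean payoff games}, Internat. J. Algebra Comput. 22, 2012.

\bibitem{agm}{\sc Allamigeon X., Gaubert S. and Meunier F.}, {\it Tropical complementarity problems and Nash equilibria}, arXiv:2012.05314.

\bibitem{am}{\sc Andersson D. and Miltersen P. B.}, {\it The complexity of solving stochastic games on graphs}, ISAAC 2009, pp. 112--121.

\bibitem{berk}{\sc Berkowitz S. J.}, {\it On some relationships between monotone and non-monotone circuit complexity}, technical report, University of Toronto, 1982.

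\bibitem{bh}{\sc Briec W. and Horvath C.}, {\it Nash points, Ky Fan inequality and equilibria of abstract economies in Max-Plus and $\mathbb B$-convexity}, J. Math. Anal. Appl. 341, 2008, pp. 188--199.

\bibitem{blh1}{\sc Briec W., Liang Q. and Horvath C.}, {\it Quasi-Leontief utility functions on partially ordered sets I: efficient points}, arXiv:1102.2710.

\bibitem{blh2}{\sc Briec W., Liang Q. and Horvath C.}, {\it Quasi-Leontief utility functions on partially ordered sets II: Nash equilibria}, arXiv:1102.2716.

\bibitem{cdt}{\sc Chen X., Deng X. and Teng S.-H.}, {\it Settling the complexity of computing two-player Nash equilibria}, J. ACM 56, 2009.

\bibitem{csvy}{\sc Codenotti B., Saberi A., Varadarajan K. and Ye Y.}, {\it Leontief economies encode nonzero sum two-player games}, SODA 2006.

\bibitem{condon}{\sc Condon A.}, {\it The complexity of stochastic games}, Inform. and Comput. 96, 1992, pp. 203--224.

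\bibitem{dgp}{\sc Daskalakis C., Goldberg P. W. and Papadimitriou C. H.}, {\it The complexity of computing a Nash equilibrium}, SIAM J. Comput. 39, 2009, pp. 195--259.

\bibitem{datta}{\sc Datta R. S.}, {\it Universality of Nash equilibria}, Math. Oper. Res. 28, 2003, pp. 424--432.

\bibitem{dfhm}{\sc Deligkas A., Fearnley J., Hollender A. and Melissourgos T.}, {\it Pure-Circuit: tight inapproximability for PPAD}, J. ACM 71, 2024.

\bibitem{em}{\sc Ehrenfeucht A. and Mycielski J.}, {\it Positional strategies for mean payoff games}, Internat. J. Game Theory 8, 1979, pp. 109--113.

\bibitem{ey}{\sc Etessami K. and Yannakakis M.}, {\it On the complexity of Nash equilibria and other fixed points}, SIAM J. Comput. 39, 2010, pp. 2531--2597.

\bibitem{gth}{\sc Gautier A., Tudisco F. and Hein M.}, {\it The Perron-Frobenius theorem for multi-homogeneous mappings}, arXiv:1801.05034.

\bibitem{huff}{\sc Huffman D. A.}, {\it Combinational circuits with feedback}, in Recent Developments in Switching Theory, Academic Press, 1971.

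\bibitem{ish}{\sc Ishikawa S.}, {\it Fixed points and iteration of a nonexpansive mapping in a Banach space}, Proc. Amer. Math. Soc. 59, 1976, pp. 65--71.

\bibitem{radul}{\sc Radul T.}, {\it Equilibrium for max-plus payoff}, arXiv:2603.05461.

\bibitem{smale57}{\sc Smale S.}, {\it A Vietoris mapping theorem for homotopy}, Proc. Amer. Math. Soc. 8, 1957, pp. 604--610.

\bibitem{smale76}{\sc Smale S.}, {\it On the differential equations of species in competition}, J. Math. Biol. 3, 1976, pp. 5--7.

\end{thebibliography}
\end{document}
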